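# Koopman Operator for Controller Synthesis: Exact Convex Decomposition and NP-Hardness for Planar Single-Input Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

On the reproducing kernel Hilbert space (RKHS) of a linear–radial product kernel, feedback stabilization takes the form of an operator Lyapunov equation. This raises the hope that nonlinear controllers can be computed by one convex program or Riccati equation, with the state dimension as the only obstacle. We determine how far this is true for smooth input-affine systems on a *planar disk* with *one input*, under static feedback that must attract every initial state.

If the nonzero states that an input can turn into equilibria form $k$ connected components, then the stabilizing feedbacks are *exactly parameterized by $2^k$ systems of linear inequalities* in function space. The discrete choice among these systems is intractable. For polynomial plants of unrestricted degree, stabilizability is *NP-hard*, and the existence of a polynomial certificate of prescribed length is *NP-complete*. Under the strong exponential time hypothesis, no algorithm has running time $2^{\delta k}$ times a polynomial with $\delta<1$. Hardness survives inverse-polynomial $C^1$ model errors, and it holds for plants that a single open-loop signal steers to the origin. Finally, with no complexity assumption, no finite collection of convex methods with strict constraints and continuous controller recovery succeeds on all stabilizable plants.

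## 1. Introduction

For a linear system, one linear matrix inequality (LMI) decides stabilizability and produces a controller. The Koopman operator represents a nonlinear system linearly on a function space, and much of its appeal in control lies in the prospect of recovering this procedure. Tang and Ye (2025) introduced a linear–radial product kernel for this purpose. They expressed stabilization as a *kernel Lyapunov equation* and left its existence and uniqueness theory open. We give that theory for planar single-input systems, and use it to answer the question behind the equation: *can direct synthesis be both tractable and complete?*

**Koopman-based synthesis.** Designs based on bilinear lifted models provide sufficient LMI conditions (Strässer et al., 2024). Tang (2026) derives a semidefinite program and a Riccati iteration on the linear–radial RKHS, with bounds on the performance lost by sampling. In two dimensions, accurate models require only polynomially many features. One might therefore expect such programs to solve every well-conditioned planar problem efficiently.

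**Convexity and topology in stabilization.** Rantzer (2001) made synthesis convex by using a density and its product with the feedback as variables, at the price of convergence from only almost every state. Prieur and Praly (1999) showed that two continuous controllers cannot always be merged continuously. Classical planar results, such as those of Kawski (1989) and Dayawansa et al. (1990), concern local stabilization. Without the constraints imposed by a plant, the space of globally asymptotically stable planar fields is weakly contractible (Kvalheim, 2025). For structured linear problems, disconnected sets of gains obstruct exact LMI parameterizations (arXiv:2612.42821). Disconnectedness alone, however, does not prevent a method from finding *one* controller.

**Complexity of stabilization.** Ahmadi et al. (2013) proved NP-hardness for polynomial systems. Their state dimension grows with the instance, and the difficulty is already present in deciding stability without control. Stability of general polynomial fields is even undecidable (Shevchenko et al., 2026). Linear static output feedback is NP-hard, again with growing dimension (Löfberg, 2026; Ahmadi et al., 2026). These results do not address state feedback in the plane when closed-loop stability has a short certificate.

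**Contributions of this work.** All results concern static feedback on the whole state region.

- For planar single-input plants, we give a necessary and sufficient condition for solvability of the kernel Lyapunov equation, and we classify its feedbacks up to deformation (Theorem 2).
- We realize the solution set of any monotone Boolean formula as the set of components of the stabilizing feedbacks of a planar plant (Theorem 4 and Corollary 5).
- We deduce NP-hardness in dimension two, NP-completeness of bounded-length certification, and a conditional exponential lower bound (Theorem 6). To our knowledge, no hardness result was known for planar input-affine state feedback.
- We prove an unconditional obstruction to complete convex synthesis with strict constraints and continuous controller recovery (Theorem 7).

The proofs are collected in Appendix A.

## 2. Preliminaries

Let $\mathbb X\subset\mathbb R^2$ be the closed unit disk. A *plant* $p=(f_0,f_1)$ is a pair of smooth ($C^\infty$) vector fields on $\mathbb X$ with $f_0(0)=0$. It defines the system
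$$\dot x=f_0(x)+uf_1(x). \tag{1}$$

### 2.1 Stabilizing and attracting feedbacks

A smooth field $Y$ with $Y(0)=0$ is *stable* if $x\cdot Y(x)<0$ on $\partial\mathbb X$, the matrix $\mathrm DY(0)$ is Hurwitz, and every trajectory tends to $0$. A smooth function $u$ with $u(0)=0$ is *stabilizing* if $f_u=f_0+uf_1$ is stable. We denote the set of these functions by $\mathcal S$. Plants and smooth feedbacks carry the $C^\infty$ topology.

Our negative results exclude a larger class. A continuous function $u$ is *attracting* if every point of $\mathbb X$ starts a solution of $\dot x=f_u(x)$ that remains in $\mathbb X$ for all $t\ge0$, and every such solution tends to $0$.

### 2.2 Kernel Lyapunov equation

Let $\kappa^=$ be a radial kernel whose RKHS is $W^{s,2}(\mathbb X)$, with $s>1$. The kernel of Tang and Ye (2025) is $\kappa(x,x')=(x\cdot x')\kappa^=(x,x')$. Its RKHS $\mathcal H$ consists of the functions $x_1h_1+x_2h_2$ with $h_i\in W^{s,2}$. Taking $h_i(x)=\int_0^1\partial_ig(tx)\,\mathrm dt$ shows that, for smooth $g$ with $g(0)=0$,
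$$\|g\|_{\mathcal H}\le C\|g\|_{C^{\lceil s\rceil+1}}. \tag{2}$$

Write $\kappa_x=\kappa(x,\cdot)$, and let $g\times g$ be the operator $\langle g,\cdot\rangle g$. The open-loop Koopman generators are $A_jg=\nabla g\cdot f_j$. The closed-loop generator is $A_u=A_0+M_uA_1$, where $M_u$ is multiplication by $u$. The kernel Lyapunov equation is
$$\langle\kappa_x,(PA_u^*+A_uP)\kappa_x\rangle=-\langle\kappa_x,Q\kappa_x\rangle . \tag{3}$$
We read it as $\dot V=-w$ along trajectories, where $V(x)=\langle\kappa_x,P\kappa_x\rangle$ and $w(x)=\langle\kappa_x,Q\kappa_x\rangle$.

A *solution* $(u,P,Q)$ consists of a smooth $u$ with $u(0)=0$ and $x\cdot f_u<0$ on $\partial\mathbb X$, together with bounded operators $P,Q\succeq0$ that satisfy (3) and $w(x)\ge|x|^2$.

**Lemma 1.** *A feedback belongs to a solution of (3) if and only if it is stabilizing.*

This is a standard converse Lyapunov argument; see Tang and Ye (2026) for related operator versions. We include a proof, and do not rely on any description of the Koopman spectrum.

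## 3. Exact Convex Decomposition of the Stabilizing Feedbacks

If $f_0$ and $f_1$ have a common zero other than the origin, then $\mathcal S$ is empty. Otherwise, every nonzero closed-loop equilibrium lies in
$$\Gamma=\{x\in\mathbb X\setminus\{0\}: f_1(x)\ne0,\ \det[f_0(x),f_1(x)]=0\}.$$
On $\Gamma$, an attracting feedback makes $f_u$ a nonzero multiple of $f_1$. It therefore determines a continuous map $\operatorname{sign}(f_u\cdot f_1):\Gamma\to\{\pm1\}$. We call any continuous map $\sigma:\Gamma\to\{\pm1\}$ a *sign pattern*. If $\Gamma$ has $k<\infty$ components, as it does for polynomial plants, there are $2^k$ patterns.

Let $F=\mathrm Df_0(0)$. Define $\mathcal C_\sigma$ as the set of smooth pairs $(\rho,\nu)$ for which $J=\rho f_0+\nu f_1$ satisfies
$$
\begin{gathered}
\rho>0\ \text{ and }\ \operatorname{div}J<0\ \text{ on }\mathbb X,\qquad x\cdot J<0\ \text{ on }\partial\mathbb X,\qquad \sigma\,J\cdot f_1>0\ \text{ on }\Gamma,\\
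\nu(0)=0,\qquad \rho(0)\det F+\nabla\nu(0)^\top\operatorname{adj}(F)f_1(0)>0 .
\end{gathered}\tag{4}
$$
All these conditions are linear in $(\rho,\nu)$. The divergence condition reads $A_0^\dagger\rho+A_1^\dagger\nu>0$, where $A_j^\dagger$ is the formal $L^2$ adjoint of $A_j$.

**Theorem 2.** *Suppose that $f_0$ and $f_1$ have no common zero in $\mathbb X\setminus\{0\}$. The stabilizing feedbacks with pattern $\sigma$ are exactly*
$$\mathcal S_\sigma=\{\nu/\rho:(\rho,\nu)\in\mathcal C_\sigma\}.$$
*The nonempty sets $\mathcal S_\sigma$ are the path components of $\mathcal S$, and each is contractible. In particular, (3) is solvable if and only if (4) is feasible for some $\sigma$.*

The substitution $\nu=\rho u$ is due to Rantzer (2001). Converse results on Dulac functions appear in Chamberland et al. (2007). The additional observation here is that, once $\sigma$ is fixed, convergence from *every* state is a convex requirement.

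## 4. Hardness of Direct Synthesis

It remains to choose $\sigma$. The signs on different components of $\Gamma$ are locally independent, but the need to avoid periodic orbits couples them.

### 4.1 Angle criterion

Identify $x$ with $z\in\mathbb C$ and write $z=e^{-\zeta}$, where $\zeta=a+\mathrm ib$. Thus $a=0$ on $\partial\mathbb X$, and $a$ increases toward the origin. The equation $\dot z=-zg$ becomes $\dot\zeta=g$, so the argument of $g$ measures deviation from the inward direction. The next lemma uses this argument as a real number, without reduction modulo $2\pi$.

**Lemma 3.** *Let $g$ be continuous and nonzero on the annulus $a_0\le a\le a_1$, with a continuous single-valued argument $\alpha$.*

*(a) Suppose that an injective orbit in the annulus starts on $a=a_0$ with $|\alpha|\le\pi/2$ and ends on $a=a_1$. Then $|\alpha|\le\pi/2$ at its endpoint.*

*(b) Suppose that $g$ is smooth and that there are $C^1$ curves $b=b_-(a)$ and $b=b_+(a)$, $a_0\le a\le a_1$, with $\alpha<\arctan b_-'$ on the first and $\alpha>\arctan b_+'$ on the second. Then the annulus contains no periodic orbit.*

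The proof uses the secant argument of Hopf (1935). We call the curves in (b) *guides*.

### 4.2 Plants that encode Boolean formulas

A *monotone formula* has variables $\sigma_1,\dots,\sigma_n\in\{\pm1\}$ and $M\ge1$ clauses $(I_j,\varepsilon_j)$, where $\emptyset\ne I_j\subset\{1,\dots,n\}$ and $\varepsilon_j\in\{\pm1\}$. Clause $j$ holds if $\sigma_i=\varepsilon_j$ for some $i\in I_j$. We list the $m$ negative clauses first and put $N=n+M$. We also give each clause a weight $\lambda_j\in[0,1]$, so that it can be switched on continuously.

Let $S(t)=(1+e^{1/t-1/(1-t)})^{-1}$ on $(0,1)$, extended by $0$ to the left and by $1$ to the right. Set
$$q(t)=S(2-8|t|),\qquad \beta(a)=S(a-1)S(4-a),\qquad \chi(a)=S(2a-1)S(5-a).$$
Use the angular coordinate $\xi=(n+2)b/2\pi$ modulo $n+2$, and call the ray $\xi=i$ *column $i$*. Taking for $\xi-i$ its representative of least modulus, define
$$q_i=q(\xi-i),\qquad \hat q_i=q(2(\xi-i)),\qquad \check q_i=q((\xi-i)/2).$$

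The variables are encoded by
$$h=2-4\beta(a)\sum_{i=1}^nq_i .$$
This function equals $2$ outside the interiors of the boxes $\mathbb B_i=\{1\le a\le4,\ |\xi-i|\le1/4\}$. It equals $-2$ on the *cores* $\{2\le a\le3,\ |\xi-i|\le1/8\}$. Columns $0$ and $n+1$ meet no box.

The clauses are encoded by an angle $\theta$. On $2\le a\le3$, where $h$ depends only on $\xi$, define the profiles
$$
\begin{gathered}
E=\tfrac\pi4(q_{n+1}-q_0),\qquad E_\pm=E\mp\big(\arg(h+\mathrm i)-\arg(2+\mathrm i)\big),\\
T_-=-2\pi+4\pi q_{n+1},\qquad T_+=2\pi-4\pi q_0,\\
R_j=(1-\lambda_j)T_{\varepsilon_j}-\lambda_j\varepsilon_j\Big(3\pi-\tfrac{11\pi}4\sum_{i\in I_j}\hat q_i\Big),
\end{gathered}
$$
with arguments taken in $(0,\pi)$. Arrange them in the order
$$E,\ T_-,R_1,T_-,\dots,R_m,T_-,\ E_+,E_-,\ T_+,R_{m+1},T_+,\dots,R_M,T_+,\ E .$$
Divide $[2,3]$ into $4M+11$ equal intervals. On the odd-numbered intervals, called *bands*, let $\theta$ equal these $2M+6$ profiles in turn. On the even-numbered intervals, interpolate convexly between the neighboring profiles using a rescaled copy of $S$. For $a\notin[2,3]$, put $\theta=\chi(a)E$.

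The plant and the candidate feedbacks are
$$f_0=-zhe^{\mathrm i\theta},\qquad f_1=-\mathrm ize^{\mathrm i\theta},\qquad u_\sigma=\chi(a)\sum_{i=1}^n\sigma_i\check q_i . \tag{5}$$
They are smooth, with $C^l$ norms at most $C_lN^l$, and $|u_\sigma|\le1$. The plant depends continuously on the weights.

**Theorem 4.** *For the plant (5), $\Gamma$ consists of $n$ closed curves. There is an absolute constant $c_0>0$ such that the following holds for every plant $\tilde p$ with $\|\tilde f_j-f_j\|_{C^1}\le c_0/N$, $j=0,1$.*

*(i) The $n$ curves persist. The signs on them of any attracting feedback for $\tilde p$ satisfy every clause of weight $1$.*

*(ii) If $\sigma$ satisfies every clause of positive weight, then $u_\sigma$ stabilizes $\tilde p$. Moreover, every smooth field $Y$ with $|Y(x)-f_{u_\sigma}(x)|\le|x|/5$ is stable.*

*(iii) For such $\sigma$, equation (3) for the plant (5) has a solution $(u_\sigma,P,Q)$ in which $P$ and $Q$ have rank two and norm at most $N^C$. Here $C$ depends only on the kernel.*

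*(iv) Whether or not the formula is satisfiable, there is $T>0$ such that the input equal to $-1$ on $[0,T)$, to $+1$ on $[T,2T)$, and to $0$ afterwards keeps every trajectory of $\tilde p$ in $\mathbb X$ and steers it to the origin.*

Since $u_\sigma$ has pattern $\sigma$, Theorems 2 and 4 give the following.

**Corollary 5.** *When all weights equal $1$, the path components of $\mathcal S$ for the plant (5) correspond bijectively to the satisfying assignments.*

### 4.3 Computational complexity

Polynomials have rational coefficients and are encoded densely, so their degree is part of the input. A *polynomial certificate* is a pair of polynomials $(u,V)$ vanishing at $0$ such that
$$V\ge|x|^2\ \text{ and }\ \nabla V\cdot f_u\le-|x|^2\ \text{ on }\mathbb X,\qquad x\cdot f_u<0\ \text{ on }\partial\mathbb X. \tag{6}$$

**Theorem 6.** *Consider planar single-input polynomial plants.*

*(a) It is NP-hard to distinguish plants with a stabilizing feedback from plants with no attracting feedback, even among plants with the steering property in Theorem 4(iv).*

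*(b) Given a plant and an integer $K$ in unary, deciding whether a polynomial certificate of encoding length at most $K$ exists is NP-complete.*

*(c) Under the strong exponential time hypothesis, no algorithm makes the distinction in (a) in time $2^{\delta k}$ times a polynomial in the input length, for any $\delta<1$. Here $k$ is the number of components of $\Gamma$.*

The NP-hardness extends to the unit ball in every fixed dimension $d\ge2$. In dimension one, the conditions $xf_u(x)<0$ for $x\ne0$ and $f_u'(0)<0$ are already convex in $u$.

### 4.4 Obstruction to convex methods of any size

A *convex method* on a class of plants consists of a real vector space $Z$, a possibly empty convex set $Z(p)\subset Z$ for each plant $p$, and an attracting feedback $U(p,y)$ for each $y\in Z(p)$. We require two properties.

1. *Strict constraints:* for each $y$, the set $\{p:y\in Z(p)\}$ is open in the class.
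2. *Continuous recovery:* $U(p,y)(x)$ is continuous in $(p,y,x)$ when $y$ is confined to a finite-dimensional subspace.

The method *succeeds* on $p$ if $Z(p)\ne\emptyset$. This definition covers strict LMIs that certify stabilization, have coefficients continuous in the plant, and recover the feedback continuously. There is no restriction on their size. A rule that returns one attracting feedback continuously on an open set of plants, as a well-posed Riccati design would, is the case $Z=\{0\}$.

**Theorem 7.** *For every $n\ge1$, there is a continuous family of stabilizable planar plants $p_\mu$, $\mu\in[-1,1]^n$, such that any $n$ convex methods fail simultaneously on some member. The same holds for every continuous family of plants within $C^1$ distance $c_0/(3n)$ of this one.*

## 5. Analytical Example

A cubic plant shows the role of the sign pattern:
$$f_0=-hx,\qquad f_1=(x_2,-x_1),\qquad h=(x_1-\tfrac12)^2+x_2^2-\tfrac1{16}.$$
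Here $\Gamma$ is the circle $h=0$. Take $\rho=1$ and $\nu_\pm=3x_2\pm7|x|^2$. Then
$$\operatorname{div}(f_0+\nu_\pm f_1)=-4|x|^2-\tfrac38<0 .$$
On $\Gamma$ we have $|x|\ge1/4$ and $|x_2|\le|x|/2$, so $\pm\nu_\pm>0$. The remaining conditions in (4) follow from $h>0$ on $\partial\mathbb X$, $F=-\frac3{16}I$, and $f_1(0)=0$.

Thus both $\nu_+$ and $\nu_-$ are stabilizing, and $\mathcal S$ has exactly two components. Their average $3x_2$ satisfies the same divergence inequality but leaves equilibria at $(1/4,0)$ and $(3/4,0)$. So does every feedback that respects the plant's mirror symmetry, $u(x_1,-x_2)=-u(x_1,x_2)$.

## 6. Discussion of Consequences for Koopman-based Control

Unless $\mathrm P=\mathrm{NP}$, a polynomial-time procedure that certifies stabilization must miss some stabilizable planar plants. This includes procedures that use rounding or adaptive dictionaries. It also includes data-driven procedures, because a polynomial plant supplies exact evaluations of its vector fields at rational points in polynomial time.

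The difficulty has none of the usual causes. There are two states, and every state can be steered to the origin. The feasible instances have short certificates, and their closed loops tolerate proportional model errors of constant size. What is hard is making globally compatible choices within one *continuous static* feedback.

Theorem 2 identifies the missing information as one sign per component of $\Gamma$. Any known stabilizing controller supplies these signs, after which its entire component has an exact convex parameterization. Alternatively, one can change the goal and allow discontinuous feedback (Clarke et al., 1997) or convergence from almost every state.

The results have limits. Theorem 2 uses planarity and a single input, and we claim no running time for the infinite-dimensional problems (4). Theorem 6 requires growing degree. Theorem 7 provides a failing plant but not an open set of them. We do not analyze the statistical error of learning (3).

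## 7. Conclusion

For smooth planar single-input plants, solving the kernel Lyapunov equation amounts to choosing a sign pattern and solving linear inequalities. The resulting feedback is unique up to deformation once the pattern is fixed. The choice of pattern can encode Boolean satisfiability. Hence complete synthesis of continuous static feedback is NP-hard already in the plane, whichever linear representation is used.

## Appendix A. Technical Proofs

### A.1 Proof of Lemma 1

Let $\varphi^t$ be the closed-loop flow and $L$ a Lipschitz constant of $f_u$. For a solution of (3), the bound $|\varphi^t(x)|\ge e^{-Lt}|x|$ gives
$$c|x|^2\le\int_0^\infty|\varphi^t(x)|^2\,\mathrm dt\le V(x)\le\|P\|\kappa(x,x)=C|x|^2 .$$
Thus $\dot V\le-V/C$, and $|\varphi^t(x)|\le C'e^{-c't}|x|$. Differentiation at $x=0$ shows that $\mathrm Df_u(0)$ is Hurwitz. Hence $u$ is stabilizing.

Conversely, if $u$ is stabilizing, then for some $c>0$ and all $l$,
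$$\|\varphi^t\|_{C^l}\le C_le^{-ct}. \tag{7}$$
For $l=0$, this follows from local exponential stability and compactness. The coefficient $\mathrm Df_u(\varphi^t(x))$ of the variational equation then converges uniformly to a Hurwitz matrix. That equation is therefore uniformly exponentially stable, which gives $l=1$. Each higher derivative solves the same equation, forced by products of at least two lower derivatives. Induction proves (7).

By (2) and (7), the integral $P=\sum_{i=1}^2\int_0^\infty\varphi_i^t\times\varphi_i^t\,\mathrm dt$ converges in operator norm. With $Q=\sum_{i=1}^2x_i\times x_i$, we obtain $V(x)=\int_0^\infty|\varphi^t(x)|^2\,\mathrm dt$ and $w=|x|^2$, which satisfy (3). ∎

### A.2 Proof of Theorem 2

Let $(\rho,\nu)\in\mathcal C_\sigma$ and $u=\nu/\rho$, so that $J=\rho f_u$. The field $f_u$ points inward on the boundary. A nonzero equilibrium would lie in $\Gamma$ and violate the sign condition.

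At the origin, $\mathrm Df_u(0)=F+f_1(0)\nabla\nu(0)^\top/\rho(0)$. Its trace is $\operatorname{div}J(0)/\rho(0)<0$. Its determinant is positive by the last inequality of (4) and the rank-one determinant formula. Hence it is Hurwitz.

A periodic orbit would bound a region with zero flux of $J$ through its boundary, contradicting $\operatorname{div}J<0$. By the Poincaré–Bendixson theorem, every $\omega$-limit set contains the origin, and therefore equals $\{0\}$. So $u$ is stabilizing, with pattern $\sigma$.

Conversely, let $u$ be stabilizing with pattern $\sigma$. By (7), the function
$$\rho=\exp\int_0^\infty\big[(\operatorname{div}f_u)\circ\varphi^t-\operatorname{div}f_u(0)\big]\,\mathrm dt$$
is smooth. Differentiating along the flow gives $\operatorname{div}(\rho f_u)=\rho\,\operatorname{div}f_u(0)<0$. The other conditions in (4) hold for $(\rho,\rho u)$ with any positive $\rho$. Thus $(\rho,\rho u)\in\mathcal C_\sigma$.

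The inequality $\operatorname{div}(\rho f_u)<0$ is open in $u$ and convex in $\rho$. A locally finite partition of unity on the metrizable space $\mathcal S_\sigma$ therefore gives a continuous choice $u\mapsto\rho_u$. The identity of $\mathcal S_\sigma$ factors through the convex set $\mathcal C_\sigma$ as
$$u\mapsto(\rho_u,\rho_uu)\mapsto u .$$
Hence $\mathcal S_\sigma$ is contractible when nonempty. Finally, $f_u\cdot f_1$ cannot vanish at a point of $\Gamma$ along a path in $\mathcal S$, so the pattern is constant on paths. ∎

### A.3 Proof of Lemma 3

For an injective $C^1$ curve $\zeta$ in $\mathbb C$ with nonzero velocity, the quotient
$$\frac{\zeta(t')-\zeta(t)}{t'-t}$$
extends continuously to the diagonal and never vanishes. Any continuous argument of $\dot\zeta$ extends to a continuous argument $\Theta(t,t')$ of this quotient. By uniqueness of lifts, $\Theta$ is symmetric.

(a) Lift the orbit to $\mathbb C$ and parameterize it on $[0,T]$. Along the path $(0,0)\to(0,T)\to(T,T)$, the quotient has nonnegative real part. Hence $\Theta$ remains in $[-\pi/2,\pi/2]$.

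(b) A periodic orbit that is contractible in the annulus would enclose a zero of $g$. So any periodic orbit winds once. Its lift is injective and satisfies $\zeta(t+T)=\zeta(t)\pm2\pi\mathrm i$. Choose $t_0$ where $a$ is minimal. The angle there, $\alpha_0$, belongs to $\pi/2+\pi\mathbb Z$. Suppose that $\alpha_0\ge\pi/2$.

Apply the shear $(a,b)\mapsto(a,b-b_-(a))$. At each point, it acts on real-valued angles by the increasing homeomorphism that fixes $\pi/2+\pi\mathbb Z$ and subtracts $b_-'$ from the tangent. The new angle $\alpha'$ therefore equals $\alpha_0$ at $t_0$, and is negative on the line $b=0$.

Define $\Theta$ for the sheared curve, with $\Theta(t,t)=\alpha'(t)$. Then $\Theta(t,t\pm T)$ is a constant $\Theta_0\in\pi/2+\pi\mathbb Z$.

Call $t_*$ *exposed* if the ray $\zeta(t_*)-(0,\infty)$ misses the curve. For $t>t_*$, the quotient is then never a negative real number. So $\Theta(t_*,t)$ stays in the component of $\mathbb R\setminus(\pi+2\pi\mathbb Z)$ containing $\Theta_0$. For $t<t_*$, the quotient is never a positive real number. So $\Theta(t_*,t)$ stays in the component of $\mathbb R\setminus2\pi\mathbb Z$ containing $\Theta_0$. Letting $t\to t_*$ from both sides gives
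$$|\alpha'(t_*)-\Theta_0|\le\pi/2 .$$

The time $t_0$ is exposed, so $\Theta_0=\alpha_0$. The intersection of the curve with $b=0$ that has the least $a$ is also exposed. There $\alpha'\ge\alpha_0-\pi/2\ge0$, a contradiction. If $\alpha_0\le-\pi/2$, use $b_+$ in the same way. ∎

### A.4 Proof of Theorem 4

**Part (i).** For (5), $\det[f_0,f_1]=|z|^2h$, so $\Gamma=\{h=0\}$. In $\mathbb B_i$, the set $\{h\le0\}=\{\beta q_i\ge1/2\}$ lies between two disjoint continuous graphs over $3/2\le a\le7/2$. It is therefore a closed disk. Since $S'>0$ on $(0,1)$, we also have $|\nabla h|\ge c$ on $\{|h|\le1\}$, with an absolute constant $c>0$.

On $0\le a\le5$, write
$$\tilde f_1=-\mathrm izG,\qquad \tilde f_0=-zG(\tilde h+\mathrm i\ell),$$
with $\tilde h$ and $\ell$ real. Here $\tilde h+\mathrm i\ell=\mathrm i\tilde f_0/\tilde f_1$, $|f_1|\ge e^{-5}$, and $\|f_j\|_{C^1}\le CN$. Hence $\|\tilde h-h\|_{C^1}\le Cc_0$.

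For small $c_0$, the function $G$ has an argument $\tilde\theta$ within $\pi/8$ of $\theta$. Also, $0$ is a regular value of $h+t(\tilde h-h)$ for all $t\in[0,1]$, and all zeros lie in $\{|h|<1\}$. By isotopy, $\{\tilde h\le0\}$ consists of $n$ closed disks $D_i\subset\mathbb B_i$, each containing its core.

Let $u$ be attracting. Since $\tilde f_u\cdot\tilde f_1=|zG|^2(\ell+u)$, the function $\ell+u$ has the constant sign $\sigma_i$ on $\partial D_i$. Choose the argument $\gamma$ of $\tilde h+\mathrm i(\ell+u)$ in $(-\pi/2,\pi/2)$ outside the disks, and in $\sigma_i\pi+[-\pi/2,\pi/2]$ on $D_i$. These choices match on $\partial D_i$. Thus $\alpha=\tilde\theta+\gamma$ is a continuous closed-loop angle.

Suppose that a negative clause $j$ of weight $1$ fails, so that $\sigma_i=+1$ for all $i\in I_j$. Consider a circle in the band $R_j$. On the cores indexed by $I_j$,
$$\alpha\ge\pi/4-\pi/8+\pi/2>\pi/2 .$$
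On the rest of this circle, $\theta=3\pi$, and
$$\alpha\ge3\pi-\pi/8-3\pi/2>\pi/2 .$$

A solution starting on $\partial\mathbb X$ must reach the circle. Up to its first arrival it is injective, since a repeated point would produce a periodic solution. Initially $|\alpha|<5\pi/8$ and $\cos\alpha\ge0$, so $|\alpha|\le\pi/2$. This contradicts Lemma 3(a). A failed positive clause similarly gives a circle on which $\alpha<-\pi/2$.

**Part (ii).** Let $u$ be any smooth function with $|u|\le1$ and $u=\sigma_i$ on each $\mathbb B_i$. Then $|h+\mathrm iu|\ge1$, and its principal argument $\gamma\in(-\pi,\pi)$ is continuous. Since $\arctan(1/2)<\pi/6$,
$$|\gamma|<\pi/6\ \text{ where }h=2,\qquad \sigma_i\gamma>5\pi/6\ \text{ on core }i.$$
A field $Y$ with $|Y-f_u|\le|x|/5$ has no nonzero equilibrium. Its angle can be chosen so that
$$|\alpha-\theta-\gamma|\le\arcsin(1/5)<\pi/12 . \tag{8}$$
For $a\le1$ or $a\ge4$, this gives $|\alpha|<\pi/4+\pi/6+\pi/12=\pi/2$. So $a$ increases there, and every periodic orbit lies in $1\le a\le4$.

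For each negative clause of positive weight, choose $i_j\in I_j$ with $\sigma_{i_j}=-1$. For a negative clause of weight zero, put $i_j=0$. The guide $b_-$ starts on column $0$. Within the band $T_-$ preceding $R_j$, it moves smoothly through $0\le\xi\le n$ to column $i_j$. Within the last band $T_-$, it returns to column $0$ in the same way. Elsewhere it is radial.

There are three cases to check.

- Within a band $T_-$, the guide has $\theta=-2\pi$. Hence $\alpha<-\pi+\pi/12<-\pi/2<\arctan b_-'$.
- On its radial portions in column $0$, every profile involved is at most $-\pi/4$. Hence $\alpha<-\pi/4+\pi/6+\pi/12=0$.
- On its radial portions in a column $i_j\ge1$, we have $\theta\le\pi/4$. Hence $\alpha<\pi/4-5\pi/6+\pi/12<0$.

Construct $b_+$ in the same manner from column $n+1$, the bands $T_+$, the range $1\le\xi\le n+1$, and the positive clauses. All three estimates hold with the signs reversed.

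Lemma 3(b) now excludes periodic orbits. For $u=u_\sigma$, we have $f_u=-2x$ near the origin, so $Y(0)=0$ and $\|\mathrm DY(0)+2I\|\le1/5$. By the Poincaré–Bendixson theorem, $Y$ is stable.

Finally, $\tilde f_0(0)=0$ and $u_\sigma$ vanishes for $|x|\le e^{-5}$. Therefore $|\tilde f_{u_\sigma}-f_{u_\sigma}|\le Cc_0|x|\le|x|/5$ for small $c_0$.

**Part (iii).** We bound an exit time and then smooth it, following the approach of converse Lyapunov theory for differential inclusions (Clarke et al., 1998).

Extend $f=f_{u_\sigma}$ by $-2x$ outside $\mathbb X$. It has a Lipschitz constant $L$ with $1\le L\le CN$, and $|f(x)|\ge|x|$. Put $r=e^{-5}$, $\eta=r/200$, and $\Omega=\{r/4\le|x|\le2\}$. The *defect* of a Lipschitz curve $y$ is $\operatorname{ess\,sup}|\dot y-f(y)|$.

*Claim: a curve in $\Omega$ with defect at most $\eta$ has duration at most $CN^2$.*

Otherwise, by the pigeonhole principle, its positions at two distinct integer times are within $\eta/(L+1)$ of each other. Subtracting an affine function of time closes this segment, with defect at most $2\eta$. A sufficiently fine piecewise linear interpolation lies in $|x|>r/5$ and has defect at most $3\eta$.

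In this region $|f|\ge40\eta$, so all edges through a common point have nearly the same direction. In particular, overlapping edges have the same orientation. After subdivision at intersections, the polygon is a finite directed plane graph, and it contains a simple directed cycle.

Mollify the parameterization of this cycle on a short time scale. The result is a smooth closed curve in $|x|>r/5$ with defect at most $4\eta$. It is still simple, because near each corner its component along $f$ is strictly increasing. It lies inside $\mathbb X$, because $|x|$ decreases along it wherever $|x|\ge e^{-1/2}$.

Extend $\dot y-f(y)$ from this curve to a smooth field of size at most $4\eta$, supported in $|x|\ge r/10$. This perturbation is bounded by $|x|/5$ and creates a periodic orbit. That contradicts (ii) and proves the claim.

Let $\tau(x)$ be the supremum of the durations of the curves in the claim that start at $x$, and set $\tau=0$ outside $\Omega$. By the Arzelà–Ascoli theorem, $\tau$ is upper semicontinuous, hence measurable.

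For $r/2\le|x|\le1$ and $|y|\le\eta/L$, the curve $\varphi^t(x)+y$ has defect at most $\eta$. It remains in $\Omega$ for a uniform short time. For such $t$, concatenation gives
$$\tau(\varphi^t(x)+y)\le\tau(x+y)-t .$$
Average over $y$ with a standard mollifier of radius $\eta/L$. We obtain a smooth $W\ge0$ satisfying
$$\nabla W\cdot f\le-1\ \text{ on }r/2\le|x|\le1,\qquad \|W\|_{C^l}\le C_lN^{l+2}.$$

Choose fixed smooth functions $\psi$ and $\omega$ that are radial and nondecreasing in $|x|$. Let $\psi=4|x|^2/r^2$ for $|x|\le3r/4$, with $\psi$ constant for $|x|\ge r$. Let $\omega=0$ for $|x|\le r/2$, and $\omega=1$ for $|x|\ge3r/4$. Both functions vary only where $f=-2x$, so neither increases along the flow.

Consequently, $V=\psi+\omega W$ satisfies $V\ge|x|^2$ and $-\dot V\ge|x|^2$ on $\mathbb X$. Write
$$V=|x|^2v,\qquad -\dot V=|x|^2v_1 . \tag{9}$$
On $\mathbb X$, the functions $v$ and $v_1$ are at least $1$ and are constant near $0$. For each fixed $l$, their $C^l$ norms are polynomial in $N$. By (2), the operators
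$$P=\sum_{i=1}^2(x_i\sqrt v)\times(x_i\sqrt v),\qquad Q=\sum_{i=1}^2(x_i\sqrt{v_1})\times(x_i\sqrt{v_1})$$
have the required properties.

**Part (iv).** For small $c_0$, estimate (8) applies to $\tilde f_0\pm\tilde f_1$ on $0\le a\le5$. Choose circles $a=a_\pm$ in the bands $E_\pm$, so that $a_+<a_-$. Under the constant input $\pm1$, we have $\theta+\gamma=E\pm\arg(2+\mathrm i)$ on $a=a_\pm$. That circle is therefore crossed strictly inward, as are $a=0$ and $a=5$.

The constant assignment $-1$ satisfies all negative clauses. Under the input $-1$, both guides therefore exist on $[1,a_-]$. By Lemma 3(b) and the Poincaré–Bendixson theorem, every trajectory enters the invariant disk $a>a_-$. Compactness gives a uniform entry time.

Under the input $+1$, the disk $a>a_+$ is invariant, and both guides exist on $[a_+,4]$. The same argument brings every trajectory into $|x|<e^{-5}$ in a uniform time. In that disk $\tilde f_0=-2x+O(c_0|x|)$, so zero input completes the convergence. Take $T$ larger than both entry times. ∎

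### A.5 Proof of Theorem 6

*Set Splitting* asks for a two-coloring of $n$ elements in which each prescribed subset $I$ receives both colors. It is NP-complete (Garey and Johnson, 1979). Each subset corresponds to the two clauses $(I,+1)$ and $(I,-1)$. Apply (5) to this formula, with all weights equal to $1$.

Write $f_j=-zg_j$. The functions $g_j$ are constant near the origin and near $\partial\mathbb X$, so they extend smoothly to $[-1,1]^2$. They can be evaluated to inverse-polynomial accuracy in polynomial time.

We use the standard bound $C\|g\|_{C^2}D^{-1/2}$ on the $C^1$ error of the tensor-product Bernstein polynomial of degree $D$. Rounding its samples to multiples of $D^{-2}$ adds $O(D^{-1})$ to this error. Take $D=N^c$ for a sufficiently large absolute integer $c$. In polynomial time we obtain rational polynomial approximations $\tilde g_j$, such that the plant $\tilde f_j=-z\tilde g_j$ lies in the neighborhood of Theorem 4.

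(a) By Theorem 4, this plant has a stabilizing feedback if the formula is satisfiable, and has no attracting feedback otherwise. In both cases it has the steering property.

For $d>2$, append the equations $\dot x'=-x'$. The original plane is invariant, which preserves the negative instances. For positive instances, use the same feedback. On the unit sphere, the planar contribution to the outward velocity is negative when $|z|\ge e^{-1}$. When $|z|<e^{-1}$, the total outward velocity is at most $(\sqrt5+1/5)e^{-2}-(1-e^{-2})<0$. So the extended closed loop is stable.

(b) Conditions (6) are sentences in two real variables. They can be decided in time polynomial in the degrees and coefficient lengths (Renegar, 1992). The problem is therefore in NP. A certificate gives a stabilizing feedback, so unsatisfiable formulas have none.

For a satisfying assignment $\sigma$, approximate $v$ from (9) and $u_\sigma/|x|^2$ by rounded Bernstein polynomials $\tilde v$ and $\tilde u_1$ of degree $D$. Put
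$$\tilde V=2|x|^2\tilde v,\qquad \tilde u=|x|^2\tilde u_1,\qquad \tilde g=\tilde g_0+\tilde u\tilde g_1 .$$
Then
$$\frac{\nabla\tilde V\cdot\tilde f_{\tilde u}}{|x|^2}=-4\tilde v\operatorname{Re}\tilde g+2\nabla\tilde v\cdot\tilde f_{\tilde u}.$$
Without the approximations, the right side is at most $-2$. All the norms involved are bounded by a fixed polynomial in $N$, uniformly in $\sigma$. For large $c$, the right side is therefore at most $-1$. Likewise, $2\tilde v\ge1$ on $\mathbb X$ and $\operatorname{Re}\tilde g>0$ on $\partial\mathbb X$.

Thus $(\tilde u,\tilde V)$ is a certificate. Its encoding length is at most $K=N^{c'}$ for an absolute integer $c'$, which completes the reduction.

(c) For the polynomial plant, $\tilde h=\operatorname{Re}(\mathrm i\tilde g_0/\tilde g_1)$ is uniformly close to $h$ on the whole disk. Hence $\Gamma$ has exactly $k=n$ components.

Cygan et al. (2016) proved the following under the strong exponential time hypothesis: for every $\delta'<1$, there is a bound on the subset sizes for which Set Splitting cannot be solved in time $O(2^{\delta'n})$. For such instances, our plant has encoding length polynomial in $n$. An algorithm as in (c) would contradict this result for any $\delta'\in(\delta,1)$. ∎

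### A.6 Proof of Theorem 7

Use the $2n$ clauses $(\{i\},\pm1)$ with weights $\max(\pm\mu_i,0)$, so that $N=3n$. Let $p_\mu$ be the resulting family, or any continuous family within the stated distance. The clauses of positive weight are compatible, so every member is stabilizable by Theorem 4(ii). By Theorem 4(i), every attracting feedback has $\sigma_i=\pm1$ on the face $\mu_i=\pm1$.

Let $O_l$ be the relatively open set of parameters on which method $l$ succeeds. The open sets $\{\mu:y\in Z(p_\mu)\}$ cover $O_l$. A subordinate locally finite partition of unity, together with convexity, gives a selection $y(\mu)\in Z(p_\mu)$. Locally, this selection is continuous with values in a finite-dimensional subspace. The recovered feedback is therefore jointly continuous in $(\mu,x)$.

Its sign $s_l(\mu)$ on the $l$-th curve is locally constant on $O_l$. Indeed, as $\mu'\to\mu$, points on the curve for $\mu'$ accumulate only on the curve for $\mu$, where $f_u\cdot f_1$ has a constant nonzero sign.

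Suppose that $O_1,\dots,O_n$ cover the cube. Choose a partition of unity $\omega_l$ with $\operatorname{supp}\omega_l\subset O_l$. Define $\Phi_l=\omega_ls_l$ on $O_l$, extended by zero. Then $\Phi:[-1,1]^n\to\mathbb R^n$ is continuous, with $\Phi_l\ge0$ on $\mu_l=1$ and $\Phi_l\le0$ on $\mu_l=-1$.

By the Poincaré–Miranda theorem, these boundary signs force $\Phi$ to vanish somewhere. But $\sum_l|\Phi_l|=\sum_l\omega_l=1$ everywhere, a contradiction. ∎
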